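# Projection-based Inference Is Nearly Minimax, Design by Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a factor $\log^2p$, how accurately a linear functional can be estimated in a sparse regression model with a given design. Each of the $p$ components may range over an arbitrary convex set containing zero. The answer is the value of a program that balances the standard error of a projection-based estimator against separate bias terms for strong and weak signals. The lower bound holds for every design. Under a sparse eigenvalue condition, one confidence interval attains it for all sets of strong signals simultaneously. In particular, a suitably tuned debiased Lasso is nearly minimax for each design satisfying the compatibility condition and each loading vector. We apply the method to additive models with $s$ active Lipschitz components. Up to logarithms, root-$n$ inference conditional on the design requires $n\gtrsim s^2$ for convex components and $n\gtrsim s^3$ for monotone ones, and both thresholds are reached in polynomial time.

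**Keywords:** Confidence interval, Debiased Lasso, Fixed design, Minimax risk, Shape constraints.

## 1 Introduction

The debiased Lasso corrects a sparse estimate by projecting its residuals on a direction computed from the design (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Yi and Zhang (2022) proposed to choose the direction by splitting the bias into two parts, one for strong and one for weak signals. They proved asymptotic normality when $s\log p=o(\sqrt n)$ and a gap separates the two groups. Li (2017) and Li et al. (2021) also treat strong signals separately. Debiasing has been extended to grouped variables by Mitra and Zhang (2016) and to additive models by Gregory et al. (2016).

Behind these proposals lies a basic question. For the design that was actually observed, what is the best achievable accuracy, and does a projection achieve it?

Existing optimality results do not answer this. Cai and Guo (2017) and Xie and Huang (2026) study random designs, chiefly in the worst case over the covariance. Collier et al. (2017) treat the orthogonal design. For a convex parameter space, Donoho (1994) showed that affine estimators are nearly minimax for every design, and Armstrong et al. (2020) applied this to $l_1$ balls. Sparse classes are not convex, however. For a union of $N$ convex sets, the bounds of Cai and Low (2004) and Juditsky and Nemirovski (2020) leave a gap of order $\sqrt{\log N}$. Under sparsity this is about $\sqrt{s\log p}$, which is the entire gain that debiasing seeks.

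We reduce this gap to $\log^2p$. In the linear model with columns of norm $\sqrt n$ and sparse eigenvalues bounded below, we show that the minimax error for $a^\top\beta$ is, up to this factor,

$$\min_{v\in\mathbb R^n}\Big\{\sigma\|v\|+s\sigma\sqrt{\frac{\log p}{n}}\,\|a-X^\top v\|_\infty\Big\}.$$

More generally, we let each component range over any convex set containing zero, which covers grouped, smooth and shape-constrained effects. The minimax error is then given by a program with separate terms for strong and weak signals, of the form that Yi and Zhang introduced.

Additive models are among the extensions they suggest, and there the separation has a polynomial effect. The usual sufficient condition for root-$n$ inference is a squared nuisance error of order $o(n^{-1/2})$; see Chernozhukov et al. (2018), and Gu et al. (2026) for refinements. At the squared error rates $sn^{-4/5}$ and $sn^{-2/3}$, this asks for $n\gg s^{10/3}$ with convex components and $n\gg s^6$ with monotone ones. We show that the correct exponents are 2 and 3, without any model for the mean of the treatment.

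The main new step is the lower bound. We construct two sparse priors that differ, to high order, by a prescribed dense vector. They can be compared one component at a time, so the angles between components never enter. The construction combines Maurey's random sparsification with moment matching (Lepski et al., 1999; Cai and Low, 2011). The upper bounds use pairwise tests between convex sets, as in Cai and Low (2004) and Juditsky and Nemirovski (2020), and data splitting by added noise (Rasines and Young, 2023).

Section 2 defines the program and Section 3 gives the main results. Section 4 treats additive models, and Section 5 concludes. Proofs are in Section 6.

We write $\|\cdot\|$ for the Euclidean norm, and $\beta_{-A}$ for $\beta$ with the components in $A$ set to zero. The letters $c,C$ denote positive constants. In Section 4 and its proofs they may depend on $\sigma$ and $c_0$.

## 2 Projection-based estimator

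Consider the fixed-design model

$$Y=X\beta+\epsilon=\sum_{k=1}^pX_k\beta_k+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}$$

with $\sigma$ known. Each $\beta_k$ lies in a convex subset $K_k\ni0$ of a real vector space, and $X_k$ is a linear map into $\mathbb R^n$. The target is a linear functional $a(\beta)$. The linear model is the case $K_k=\mathbb R$. In an additive model, $K_k$ is a class of functions and $X_k$ evaluates them at the design points.

For a parameter set $\Theta$, let $R(\Theta)$ be the infimum of all $\delta$ for which some estimator, possibly randomized, satisfies

$$\mathsf P_\beta(|\hat a-a(\beta)|>\delta)\le0.1\quad\text{for all }\beta\in\Theta.$$

By taking midpoints, lower bounds on $R$ also apply to the half-length of confidence intervals.

### 2.1 Strong and weak signals

Fix an integer $1\le s\le p$ and put

$$\ell=\lceil\log(ep)\rceil,\qquad t=\sigma\sqrt\ell,\qquad \|\beta\|_X=\sum_k\|X_k\beta_k\|.$$

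Let $\mathcal M_T$ be the set of parameters supported in $T$, and let $\mathcal M(s)=\bigcup_{|T|\le s}\mathcal M_T$. The parameters whose strong signals lie in $A$ form the class

$$\Theta(A)=\Big\{\beta\in\prod_kK_k:\ \beta_{-A}\in\mathcal M(s),\ \|\beta_{-A}\|_X\le st\Big\}.$$

No gap between strong and weak signals is imposed. The union $\Theta=\bigcup_{|A|\le s}\Theta(A)$ satisfies $\mathcal M(s)\subset\Theta\subset\mathcal M(2s)$.

### 2.2 The projection direction

For $v\in\mathbb R^n$, let $u_v(\beta)=a(\beta)-v^\top X\beta$. We enlarge the set of weak signals to the convex set

$$\mathcal W_A=\{\beta\in\operatorname{conv}\mathcal M(s):\ \beta_k=0\text{ for }k\in A,\ \|\beta\|_X\le st\}.$$

The bias terms for strong and weak signals are

$$B_1(v,A)=\tfrac12\sup_{\beta,\beta'\in\mathcal M_A}u_v(\beta-\beta'),\qquad B_2(v,A)=\sup_{\beta\in\mathcal W_A}|u_v(\beta)|.$$

The direction $v_A$ solves the convex program

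$$r(A)=\min_v\ \{\sigma\|v\|+B_1(v,A)+B_2(v,A)\}. \tag{2}$$

The minimum is attained when it is finite (Lemma 1). Let $c_A$ be the midpoint of the range of $u_{v_A}$ on $\mathcal M_A$. For every parameter $\beta$,

$$|v_A^\top Y+c_A-a(\beta)-v_A^\top\epsilon|\le B_1(v_A,A)+|u_{v_A}(\beta_{-A})|. \tag{3}$$

On $\Theta(A)$ the last term is at most $B_2(v_A,A)$.

**Remark 1.** Take the linear model with columns of norm $\sqrt n$ and $a(\beta)=\beta_j$, where $j\in A$. Finiteness of $B_1$ forces $v^\top X_j=1$ and $v^\top X_k=0$ for the other $k\in A$. After squaring the two remaining terms, (2) is program (16) of Yi and Zhang (2022) with tuning parameter $C_2=s^2\ell\log p/n$.

## 3 Optimality

### 3.1 A lower bound for every design

The set $\mathcal W_A$ contains dense vectors, so (2) might be expected to be conservative. Our first result limits the loss to a logarithmic factor.

**Theorem 1.** For every design, every family of convex sets $K_k\ni0$, every linear functional and every $A$,

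$$\frac{r(A)}{4000\,\ell^2}\le R(\Theta(A))\le2r(A).$$

### 3.2 Surrogate set

The upper bound in Theorem 1 uses knowledge of $A$. To select $A$ from the data we need one condition.

**Assumption 1.** *There is $\kappa\in(0,1]$ such that, for all $\beta,\beta'\in\mathcal M(2s)$,*

$$\kappa\|\beta-\beta'\|_X\le\sqrt s\,\|X(\beta-\beta')\|+st.$$

In the linear model with normalized columns, this holds if the $4s$-sparse eigenvalues of $X^\top X/n$ are at least $4\kappa^2$. No upper eigenvalue bound or condition on a precision matrix is involved.

A component in a large class can be much larger than $t$ and still be undetectable. We therefore do not try to recover the strong signals. We test only whether a candidate $A$ omits enough to bias its own direction $v_A$.

Put $\Gamma=20/\kappa$ and proceed as follows.

1. Draw $Z\sim N(0,\sigma^2I_n)$ and form the independent vectors $Y'=Y+Z$ and $Y''=Y-Z$.

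2. Consider every $A$ with $|A|\le s$ and $r(A)<\infty$, every $T\supset A$ with $|T\setminus A|\le s$, every $T'$ with $|T'|\le2s$, and both signs. Define the convex sets
$$\mathcal G=\Theta(A)\cap\mathcal M_T,\qquad\mathcal B=\{\beta\in\mathcal M_{T'}:\pm u_{v_A}(\beta_{-A})>\Gamma B_2(v_A,A)\}.$$
When $\mathcal B$ is nonempty, normalize the point of least norm in the closure of $X(\mathcal B-\mathcal G)$. Let $\mathcal U$ collect these unit vectors.

3. Accept such an $A$ if some $\tilde\beta\in\Theta(A)$ satisfies $|w^\top(Y'-X\tilde\beta)|\le6\sqrt s\,t$ for all $w\in\mathcal U$. Let $\hat A$ minimize $r(A)$ over the accepted sets.

4. With $v=v_{\hat A}$, report the interval
$$v^\top Y''+c_{\hat A}\ \pm\ \{\sqrt2\,z_{1-\alpha/2}\,\sigma\|v\|+B_1(v,\hat A)+\Gamma B_2(v,\hat A)\}, \tag{4}$$
where $z_{1-\alpha/2}$ is the normal quantile. Report $\mathbb R$ if no set is accepted.

**Theorem 2.** Suppose Assumption 1 holds and $\beta\in\Theta$. The interval (4) covers $a(\beta)$ with probability at least $1-\alpha-4e^{-5s\ell}$. With probability at least $1-4e^{-5s\ell}$, its half-length is at most

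$$\max(\sqrt2\,z_{1-\alpha/2},\Gamma)\ \min\{r(A):|A|\le s,\ \beta\in\Theta(A)\}.$$

Consequently, with $\bar r=\max_{|A|\le s}r(A)$,

$$\frac{\bar r}{4000\,\ell^2}\le R(\Theta)\le\frac{20}{\kappa}\,\bar r.$$

By Theorem 1, a procedure that is told $A$ can improve on (4) over $\Theta(A)$ by at most a factor of order $\ell^2/\kappa$.

### 3.3 Symmetric classes and the debiased Lasso

For symmetric classes the maximum over $A$ is unnecessary, and one convex program gives the minimax error.

**Theorem 3.** Suppose Assumption 1 holds and $K_k=-K_k$ for all $k$. Then

$$\frac{r(\emptyset)}{4000\,\ell^2}\le R(\mathcal M(s))\le\frac{20}{\kappa}\,r(\emptyset).$$

Now take the linear model with columns of norm $\sqrt n$ and $a(\beta)=a^\top\beta$. Then

$$r(\emptyset)=\min_v\{\sigma\|v\|+s\sigma\sqrt{\ell/n}\,\|a-X^\top v\|_\infty\}.$$

The compatibility condition with constant $\phi\in(0,1]$ states that $\phi^2\|\Delta_S\|_1^2\le s\|X\Delta\|^2/n$ whenever $|S|\le s$ and $\|\Delta_{-S}\|_1\le3\|\Delta_S\|_1$. Under it, the Lasso $\hat\beta$ with a suitable penalty of order $\sigma\sqrt{\ell/n}$ satisfies

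$$\|\hat\beta-\beta\|_1\le C\phi^{-2}s\sigma\sqrt{\ell/n} \tag{5}$$

with probability at least 0.95 (Bühlmann and van de Geer, 2011, Section 6.2).

**Corollary 1.** For every design satisfying the compatibility condition and every $a\in\mathbb R^p$, the estimator $a^\top\hat\beta+v_\emptyset^\top(Y-X\hat\beta)$ has error at most $C\phi^{-2}\ell^2R(\mathcal M(s))$ with probability at least 0.9, uniformly over $\mathcal M(s)$.

## 4 Inference in shape-constrained additive models

Consider inference on $\theta$ in the model

$$y_i=\mu+\theta d_i+\sum_{k=1}^pf_k(z_{ik})+\epsilon_i,\qquad z_{ik}\in[0,1], \tag{6}$$

with errors as in (1), independent of the design. At most $s$ of the $f_k$ are nonzero, and all belong to a class $\mathcal F$. We consider two classes and attach an exponent $\gamma$ to each:

- convex 1-Lipschitz functions, with $\gamma=2$;
- nondecreasing 1-Lipschitz functions, with $\gamma=3$.

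Let $X_kf$ be the vector $(f(z_{ik}))_i$, centered at its average. The averages are absorbed in $\mu$.

**Assumption 2.** *The rows $z_i$ are i.i.d., with marginal densities in $[c_0,1/c_0]$. For bounded mean-zero $g_k=g_k(z_{1k})$ and $g=\sum_kg_k$,*

$$Eg^2\ge c_0\sum_kEg_k^2,\qquad c_0Eg^4\le(Eg^2)^2+\sum_kEg_k^4.$$

*Moreover $d_i=\pi(z_i)+\eta_i$, where $|\pi|\le1/c_0$ and the $\eta_i$ are i.i.d. $N(0,1)$, independent of the $z_i$.*

The moment conditions hold, for example, for independent coordinates. The function $\pi$ is unknown and need not be sparse, additive or smooth.

Here the two bias terms behave very differently. A weak signal is itself convex or monotone, and such vectors have only logarithmic complexity (see, e.g., Bellec, 2018). The uncertainty about a strong signal is a difference of two such functions, which is much richer. This structure also allows a greedy search for the surrogate set.

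Put

$$L=\log(np),\quad J=\lceil\log_2n\rceil,\quad q=\lceil sL^2\rceil,\quad\bar s=Jq+s,\quad m=\lfloor n/(\bar sL^2)\rfloor.$$

Let $V_k\subset\mathbb R^n$ consist of the evaluations at $(z_{ik})_i$ of functions that are affine on each of $m$ equal bins. Let $P_k$ project onto $V_k$, and let $V_A=\operatorname{span}(\mathbf 1)+\sum_{k\in A}V_k$.

Let $\mathcal D_k$ consist of the vectors $\mathbf 1_I/\sqrt{|I|}$, where $I$ is a set of observations that are consecutive in the order of $(z_{ik})_i$. Define $M(v)=\max_k\max_{b\in\mathcal D_k}|v^\top b|$. The procedure has three steps.

1. With $Z\sim N(0,\sigma^2I_n)$, set $Y'=Y+\sqrt L\,Z$ and $Y''=Y-Z/\sqrt L$. Draw $Z_1,\dots,Z_J$ independently from $N(0,J(1+L)\sigma^2I_n)$, with average $\bar Z$, and set $Y^{(j)}=Y'+Z_j-\bar Z$. Given the design, $Y^{(1)},\dots,Y^{(J)},Y''$ are independent.

2. Start from $A=\emptyset$. In round $j=1,\dots,J$, let $Q$ project onto the orthogonal complement of $V_A+\operatorname{span}(d)$. Run $q$ steps of orthogonal matching pursuit on $QY^{(j)}$, using the normalized nonzero vectors $QP_kb$ with $b\in\mathcal D_k$, $k\le p$. Add the selected indices $k$ to $A$. Call the final set $\hat A$.

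3. Set $\hat\theta=\hat v^\top Y''$, where $\hat v$ solves the quadratic program
$$\min_v\ \|v\|^2+nM(v)^2/L^2\qquad\text{s.t.}\quad v^\top d=1,\quad v\perp V_{\hat A}. \tag{7}$$

All steps take time polynomial in $n$ and $p$.

**Theorem 4.**

(i) Suppose Assumption 2 holds and $s^\gamma L^{11}\le n$. There is a set of designs, of probability tending to one, on which $n\|\hat v\|^2\le1+o(1)$ and

$$\frac{\hat\theta-\theta}{\sigma\|\hat v\|}\xrightarrow{d}N(0,1)$$

conditionally on the design and uniformly over the parameters of (6).

(ii) Suppose the $z_{ik}$ are independent and uniform, $\pi=0$, $p\ge n^2$ and $\log^4n\le s\le n^{2/3}$. With probability tending to one, the minimax error for $\theta$ in (6), conditional on the design, is at least $cs^{\gamma/2}/(nL^2)$. It is therefore of larger order than $n^{-1/2}$ when $s^\gamma\gg nL^4$.

Up to logarithms, unknown convex components thus need the same sample size as linear ones.

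## 5 Concluding remark

The results can be summarized as follows.

- The program (2) gives the minimax error over $\Theta(A)$ for every design, up to a factor $\log^2p$.
- Under a sparse eigenvalue condition, the set of strong signals need not be known.
- For convex and monotone additive models, the sample size exponents for root-$n$ inference are 2 and 3.

Several limitations remain. We assume Gaussian errors with known variance and a known bound $s$. The logarithmic factors are not optimized, and the selection rule of Section 3.2 takes exponential time in general. The lower bounds concern inference conditional on the design. A procedure that is valid only on average over a known design distribution can do better.

## 6 Technical details

### 6.1 Preliminary lemmas

The first lemma is the duality behind Donoho (1994).

**Lemma 1.** *Let $\mathcal C=\frac12(\mathcal M_A-\mathcal M_A)+\operatorname{conv}(\mathcal W_A\cup-\mathcal W_A)$. Then*

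$$r(A)=\sup\{a(\Delta):\Delta\in\mathcal C,\ \|X\Delta\|\le\sigma\},$$

*and the minimum in (2) is attained if it is finite.*

*Proof of Lemma 1.* Call the supremum $\omega$. Since $B_1+B_2=\sup_{\mathcal C}u_v$, we have $\omega\le r(A)$.

Suppose $\omega<\infty$. The function $g(y)=\sup\{a(\Delta):\Delta\in\mathcal C,\|X\Delta-y\|\le\sigma\}$ is concave, nonnegative near 0 and finite at 0. It therefore has a supergradient $v$ at 0. Taking $y=X\Delta-\sigma v/\|v\|$, or $y=X\Delta$ if $v=0$, gives $a(\Delta)\le\omega+v^\top X\Delta-\sigma\|v\|$ for all $\Delta\in\mathcal C$. Hence $v$ has objective value at most $\omega$. ♢

The next lemma imitates a small deterministic shift by rare jumps.

**Lemma 2.** *Let $F(\mu)=E\varphi(\mu+G)$, where $G$ is a standard Gaussian vector and $0\le\varphi\le1$. For each $y\in[0,1]$ there are random variables $\xi,\xi'\in[0,1]$, each nonzero with probability at most $4y$, such that for all $\mu$ and all $\|b\|\le\sqrt\ell/e$,*

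$$|EF(\mu+(\xi+y/\ell^2)b)-EF(\mu+\xi'b)|\le ye^{-\ell}.$$

*Proof of Lemma 2.* Let $\omega_0,\dots,\omega_\ell$ be the Lagrange basis polynomials for the nodes $0^2,1^2,\dots,\ell^2$, evaluated at $y$. They sum to one, and $\omega_0=\prod_{i=1}^\ell(1-y/i^2)\ge0$. For $j\ge1$,

$$|\omega_j|\le\frac y{j^2}\prod_{1\le i\le\ell,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac y{j^2}\cdot\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}\le\frac{2y}{j^2}.$$

So $\sum_{j\ge1}|\omega_j|\le4y$. Put $N=1+\sum_{j\ge1}\omega_j^-=\omega_0+\sum_{j\ge1}\omega_j^+$.

Let $\xi=(j^2-y)/\ell^2$ with probability $\omega_j^-/N$ for $j\ge1$, and $\xi=0$ otherwise. Let $\xi'=j^2/\ell^2$ with probability $\omega_j^+/N$ for $j\ge1$, and $\xi'=0$ otherwise. With $g(x)=F(\mu+xb)$, the difference to be bounded is

$$N^{-1}\Big\{g(y/\ell^2)-\sum_{j=0}^\ell\omega_jg(j^2/\ell^2)\Big\}.$$

Differentiating the Gaussian density $j$ times produces a Hermite polynomial with second moment $j!$. Hence

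$$|g^{(j)}|\le\|b\|^j\sqrt{j!}. \tag{8}$$

Since $N\ge1$, the interpolation remainder formula bounds the difference by

$$\frac{\|b\|^{\ell+1}}{\sqrt{(\ell+1)!}}\cdot\frac{y(\ell!)^2}{\ell^{2\ell+2}}\le y\Big(\frac{\|b\|}{\sqrt\ell}\Big)^{\ell+1}\le ye^{-\ell},$$

where we used $\ell!\le\ell^\ell$. ♢

### 6.2 Technical details in Section 3

*Proof of Theorem 1.* The upper bound follows from (3). For the lower bound, let $\hat a$ have error at most $\delta>0$ with probability at least 0.9 throughout $\Theta(A)$. By Lemma 1, it suffices to prove $a(\Delta)\le4000\ell^2\delta$ whenever

$$\Delta=\tfrac12(h-h')+w-w',\qquad h,h'\in\mathcal M_A,\quad w,w'\in\mathcal W_A,\quad\|X\Delta\|\le\sigma.$$

Put $\rho=1/(400\ell^2)$ and suppose, to the contrary, that $\rho\,a(\Delta)>10\delta$.

*Step 1: treating the target as one more observation.* Define $\tilde X\beta=(X\beta/\sigma,\ a(\beta)/(2\delta))\in\mathbb R^{n+1}$. Let $F$ be as in Lemma 2, with

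$$\varphi(x,\zeta)=\mathsf P(|\hat a(\sigma x)-2\delta\zeta|\le5\delta),$$

where the probability refers to any randomization in $\hat a$. Since $\mathsf P(|G_{n+1}|>2)<0.05$, every $\beta\in\Theta(A)$ satisfies

$$F(\tilde X\beta)\ge0.85,\qquad F(\tilde X\beta+\zeta e_{n+1})\le0.15\quad\text{for }\zeta>5.$$

By (8), $F$ is 1-Lipschitz. Therefore

$$F(\tilde X\beta+\rho\tilde X\Delta)\le0.15+\rho\qquad\text{for }\beta\in\Theta(A). \tag{9}$$

Let $x\in K_k$ with $k\notin A$, viewed as a parameter with one nonzero component. If $\|Xx\|\le\sigma$, then $0$ and $x$ lie in $\Theta(A)$ and their data distributions are within total variation 0.4. This forces $|a(x)|\le2\delta$. Applying this to $x/\sqrt\ell$ shows that

$$\|Xx\|\le t\quad\Longrightarrow\quad\|\tilde Xx/4\|\le\sqrt{2\ell}/4<\sqrt\ell/e. \tag{10}$$

*Step 2: imitating $\rho w$ by sparse vectors.* Since $w\in\operatorname{conv}\mathcal M(s)$, we can write $w_k=\lambda_kx_k$ for $k\notin A$, with $x_k\in K_k$, $\lambda_k\ge0$ and $\sum_k\lambda_k\le s$. Increase $\lambda_k$ to $\max(\lambda_k,\|X_kw_k\|/t)$ and shrink $x_k$ accordingly. Then $\|X_kx_k\|\le t$ and $\sum_k\lambda_k\le2s$. Put $y_k=\lambda_k/100$, so that $\sum_ky_k\le0.02s$.

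Define $U$ and $U'$ to vanish on $A$, with independent components elsewhere:

- If $y_k\le1$, take $U_k=\xi_kx_k/4$ and $U_k'=\xi_k'x_k/4$, with $\xi_k,\xi_k'$ from Lemma 2 at $y=y_k$. The shift in that lemma is $y_kx_k/(4\ell^2)=\rho w_k$.
- If $y_k>1$, take $U_k=0$ and $U_k'=\rho w_k$.

In both cases each of $U_k,U_k'$ lies in $K_k/4$, is nonzero with probability at most $4y_k$, and has an image under $X_k$ of expected norm at most $y_kt$.

Replace $U_k'$ by $U_k+\rho w_k$ one index at a time, conditioning on the other components. By Lemma 2 and (10), for every $\mu$,

$$|EF(\mu+\tilde XU')-EF(\mu+\tilde X(U+\rho w))|\le0.02se^{-\ell}\le0.02. \tag{11}$$

Construct $V,V'$ from $w'$ in the same way, independently.

*Step 3: comparing the priors.* Set

$$\beta^{(1)}=\rho h/2+U'+V,\qquad\beta^{(0)}=\rho h'/2+U+V'.$$

All components lie in the sets $K_k$. Outside $A$, the expected number of nonzero components is at most $0.16s$, and $E\|\beta^{(i)}_{-A}\|_X\le0.04st$. By Markov's inequality, each $\beta^{(i)}$ lies in $\Theta(A)$ with probability at least 0.8. Step 1 gives

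$$EF(\tilde X\beta^{(1)})\ge0.68,\qquad EF(\tilde X\beta^{(0)}+\rho\tilde X\Delta)\le0.35+\rho.$$

By (11), however, both expectations are within 0.02 of $EF(\tilde X(\rho h/2+U+V+\rho w))$. This is a contradiction. ♢

*Proof of Theorem 2.* Take $\beta\in\mathcal B$. If $\|\beta_{-A}\|_X\le\Gamma st$, then $\beta_{-A}/\Gamma\in\mathcal W_A$, because $\Gamma\ge2$ and $\beta_{-A}/2$ is an average of two elements of $\mathcal M(s)$. This contradicts the definition of $\mathcal B$. Hence $\|\beta_{-A}\|_X>\Gamma st$.

For $\tilde\beta\in\mathcal G$ we thus have $\|\beta-\tilde\beta\|_X>(\Gamma-1)st$, and Assumption 1 gives $\|X(\beta-\tilde\beta)\|\ge18\sqrt s\,t$. The unit vector $w$ of step 2 is therefore well defined. By convexity,

$$w^\top X(\beta-\tilde\beta)\ge18\sqrt s\,t\qquad(\beta\in\mathcal B,\ \tilde\beta\in\mathcal G). \tag{12}$$

Now let $\beta\in\Theta$ be the true parameter. Since $|\mathcal U|\le2(p+1)^{4s}\le2e^{4s\ell}$, the event

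$$\mathcal E=\Big\{\max_{w\in\mathcal U}|w^\top(Y'-X\beta)|\le6\sqrt s\,t\Big\}$$

fails with probability at most $4e^{4s\ell}e^{-9s\ell}$.

On $\mathcal E$, every $A$ with $|A|\le s$, $r(A)<\infty$ and $\beta\in\Theta(A)$ is accepted. This proves the length bound.

Also on $\mathcal E$, the witness $\tilde\beta$ for any accepted $A$ satisfies $|w^\top X(\beta-\tilde\beta)|\le12\sqrt s\,t$ for all $w\in\mathcal U$. By (12), $\beta$ lies in none of the sets $\mathcal B$ attached to $A$. That is, $|u_{v_A}(\beta_{-A})|\le\Gamma B_2(v_A,A)$. Coverage follows from (3), because $Y''$ is independent of $\hat A$.

The bounds on $R(\Theta)$ follow from Theorem 1 and the choice $\alpha=0.05$. ♢

*Proof of Theorem 3.* The lower bound follows from Theorem 1, since $\Theta(\emptyset)\subset\mathcal M(s)$.

For the upper bound, assume $r(\emptyset)<\infty$ and write $v=v_\emptyset$ and $b=B_2(v,\emptyset)$. For $|S|,|S'|\le s$ and each sign, consider the convex set

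$$\{\Delta\in\mathcal M_S-\mathcal M_{S'}:\pm u_v(\Delta)>\Gamma b\}.$$

By symmetry, $\Delta/2\in\operatorname{conv}\mathcal M(s)$. So every $\Delta$ in this set has $\|\Delta\|_X>\Gamma st$. As in (12), one unit vector $w$ satisfies $w^\top X\Delta\ge18\sqrt s\,t$ throughout the set.

With probability at least 0.97, all these vectors satisfy $|w^\top\epsilon|\le6\sqrt s\,t$. On that event, the set of $\tilde\beta\in\mathcal M(s)$ with $|w^\top(Y-X\tilde\beta)|\le6\sqrt s\,t$ for all $w$ contains $\beta$. Each of its members satisfies $|u_v(\tilde\beta-\beta)|\le\Gamma b$.

Take $\hat a=v^\top Y+\sup u_v(\tilde\beta)$, with the supremum over that set. Its error is at most $|v^\top\epsilon|+\Gamma b$, which is at most $\Gamma r(\emptyset)$ with overall probability at least 0.9. ♢

*Proof of Corollary 1.* The error equals $v_\emptyset^\top\epsilon+(a-X^\top v_\emptyset)^\top(\hat\beta-\beta)$. By (5), it is at most $C\phi^{-2}r(\emptyset)$ in absolute value with probability at least 0.9. Apply Theorem 1. ♢

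### 6.3 Technical details in Section 4

We use three published results.

- **(F1)** (Tropp, 2015, Theorem 5.1.1.) Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$, and let $\lambda=\lambda_{\min}(ES)$. Then $E\lambda_{\min}(S)\ge(1-e^{-1})\lambda-B\log N$ and $\mathsf P(\lambda_{\min}(S)\le\lambda/2)\le Ne^{-\lambda/(8B)}$.
- **(F2)** (Bousquet, 2002, Theorem 2.3.) Let $S=\sup_g\sum_{i\le n}g(z_i)$ over a countable class with $Eg=0$, $g\le1$ and $\operatorname{Var}g\le\tau^2$. Then $\mathsf P(S\ge ES+\sqrt{2x(n\tau^2+2ES)}+x/3)\le e^{-x}$.
- **(F3)** (Barron et al., 2008, Theorem 2.3.) Suppose $h$ is a combination of dictionary vectors whose coefficients have $l_1$ norm at most $B$. After $q$ steps of orthogonal matching pursuit on $y$, the squared residual norm is at most $\|y-h\|^2+4B^2/q$.

Call a vector a *$k$-valley* if, in the order of $(z_{ik})_i$, it vanishes outside a block of consecutive observations and is first nonincreasing and then nondecreasing on that block. For both classes $\mathcal F$, the vector $X_kf$ is a $k$-valley. Put $H=2\sqrt{\log(en)}$.

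**Lemma 3.** *A $k$-valley $x$ is a combination of elements of $\mathcal D_k$ whose coefficients have $l_1$ norm at most $H\|x\|$. In particular, $|v^\top x|\le HM(v)\|x\|$.*

*Proof of Lemma 3.* Split $x$ into at most four blocks on which its sign is constant and its absolute value is monotone. For a block $x_1\ge\dots\ge x_N\ge x_{N+1}=0$, the expansion in indicators of initial segments has coefficient sum

$$\sum_j(x_j-x_{j+1})\sqrt j=\sum_jx_j(\sqrt j-\sqrt{j-1})\le\Big(\sum_jx_j^2\Big)^{1/2}\sqrt{\log(en)}.$$

Sum over the four blocks and apply Cauchy–Schwarz. ♢

**Lemma 4.** *Under the conditions of Theorem 4(i), the following hold with probability tending to one, simultaneously for all $|T|\le\bar s$.*

*(a) Every bin of every covariate contains at most $Cn/m$ observations.*

*(b) Some $v\perp V_T$ satisfies $v^\top d=1$, $n\|v\|^2\le1+o(1)$ and $M(v)\le4\sqrt L/n$.*

*(c) For all centered $x_k\in V_k$ and all real $\mu,\theta$,*

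$$\sum_{k\in T}\|x_k\|^2\le C\Big\|\mu\mathbf 1+\theta d+\sum_{k\in T}x_k\Big\|^2.$$

*Proof of Lemma 4.* Part (a) follows from the binomial Chernoff bound, since $n/m\ge L^2$. We may also assume $\|d\|\le C\sqrt n$.

For (b), condition on the $z_i$ and let $\eta_T$ be the projection of $\eta$ onto $V_T^\perp$. This space has dimension $n(1-o(1))$. There are at most $pn^2$ vectors in $\bigcup_k\mathcal D_k$, so $M(\eta_T)\le3\sqrt L$ with probability at least $1/2$.

By Gaussian concentration, the following two statements hold outside an event of probability $Ce^{-2\bar sL}$. Some $v_0\perp V_T$ has $M(v_0)\le3\sqrt L$ and $\|v_0-\eta_T\|\le2\sqrt{\bar sL}$. Both $\|\eta_T\|^2$ and $\eta_T^\top d$ are within $C\sqrt{n\bar sL}$ of $\dim V_T^\perp$.

Since $\bar sL=o(n)$, the vector $v=v_0/(v_0^\top d)$ has the required properties. A union bound over the at most $(p+1)^{\bar s}$ sets proves (b).

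For (c), consider functions $g=\mu+\sum_{k\in T}g_k$, with each $g_k$ piecewise affine and of mean zero, normalized so that $Eg^2=1$. Since $\|g_k\|_\infty^2\le CmEg_k^2$, Assumption 2 gives $\|g\|_\infty^2\le Cm\bar s$ and $Eg^4\le Cm$.

Put $S_T=\sup_g\sum_i(1-g(z_i)^2)$. By (F1), $ES_T\le n(e^{-1}+o(1))$. By (F2) with $x=2\bar sL$ and a union bound, $S_T\le n/2$ for all $T$ with probability tending to one. By homogeneity,

$$\sum_ig(z_i)^2\ge\frac n2Eg^2\ge cn\sum_kEg_k^2.$$

On the other hand, summing over bins and using (a) gives $\|X_kg_k\|^2\le CnEg_k^2$. This proves (c) for $\theta=0$.

For general $\theta$ and $x\in V_T$, part (b) gives $|\theta|\le\|v\|\,\|\theta d+x\|$. Hence $\|x\|\le C\|\theta d+x\|$, and (c) follows. ♢

*Proof of Theorem 4(i).* Fix a design on which Lemma 4 holds and $\|d\|\le C\sqrt n$. Let $S$ be the set of active components.

*Step 1: approximation.* For $f\in\mathcal F$ we can write $X_kf=x+\sum_be_b$. Here $x\in V_k$, and $e_b$ is a $k$-valley supported on bin $b$.

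In the convex case, interpolate $f$ linearly on each bin. Then $|e_b|\le\delta_b/m$, where the increases in slope $\delta_b$ sum to at most 2. In the monotone case, approximate $f$ by its value at the left end of each bin. Then $|e_b|\le1/m$.

By Lemma 4(a) and Cauchy–Schwarz, $\|\sum_be_b\|\le\varepsilon_1$ and $\sum_b\|e_b\|\le\varepsilon_2$, where

$$\varepsilon_1=\varepsilon_2=C\sqrt n\,m^{-3/2}\ \ \text{(convex)},\qquad\varepsilon_1=\sqrt n/m,\quad\varepsilon_2=\sqrt{n/m}\ \ \text{(monotone)}.$$

Since $m\ge cn/(sL^5)$ and $s^\gamma L^{11}\le n$, both cases satisfy

$$s\varepsilon_1\le C\sqrt s,\qquad s\varepsilon_2\le Cs^{\gamma/2}L^{5/2}. \tag{13}$$

*Step 2: each round contracts the omitted signal.* Let $W(A)=\sum_{k\in S\setminus A}\|X_kf_k\|$. Condition on the set $A$ at the start of round $j$, and let $A'$ be the set at its end. Write

$$QY^{(j)}=h+\zeta,\qquad h=Q\sum_{k\in S\setminus A}P_kX_kf_k.$$

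The vector $\zeta$ is the sum of an approximation error of norm at most $s\varepsilon_1$ and projected Gaussian noise with covariance at most $CL^2I_n$. By Lemma 3, $h$ has a dictionary expansion with $l_1$ norm at most $HW(A)$.

Consider all spaces spanned by $h$ and at most $q$ dictionary vectors. There are at most $(pn^2+1)^q$ of them. By a chi-squared tail bound and (13), with probability at least $1-1/n$ the projection of $\zeta$ on each has norm at most

$$\nu:=C\sqrt s\,L^{5/2}.$$

Let $\Pi$ project onto the span of the selected vectors, and put $x=\|(I-\Pi)h\|$. Fact (F3) gives

$$\|(I-\Pi)(h+\zeta)\|^2\le\|\zeta\|^2+4H^2W(A)^2/q.$$

Expanding the square gives $x^2-2\nu x-\nu^2\le4H^2W(A)^2/q$. Thus $x\le3\nu+2HW(A)/\sqrt q$.

The vector $(I-\Pi)h$ differs from $\sum_{k\in S\setminus A'}P_kX_kf_k$ by an element of $V_{A'}+\operatorname{span}(d)$. Lemma 4(c) with $T=A'\cup S$ therefore gives, for large $n$,

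$$W(A')\le C\sqrt s\,x+s\varepsilon_1\le\tfrac12W(A)+CsL^{5/2}.$$

Initially $W(\emptyset)\le s\sqrt n$. After $J$ rounds, $W(\hat A)\le CsL^{5/2}$ with probability at least $1-J/n$.

*Step 3: the final projection.* By Lemma 4(b), the value of (7) is at most $(1+o(1))/n$. Hence $n\|\hat v\|^2\le1+o(1)$ and $M(\hat v)\le2L/n$.

Apply Lemma 3 to each $e_b$ for $k\in S\cap\hat A$, and to $X_kf_k$ for $k\in S\setminus\hat A$. Together with (13), this gives

$$\Big|\hat v^\top\sum_kX_kf_k\Big|\le HM(\hat v)\{s\varepsilon_2+W(\hat A)\}\le\frac{Cs^{\gamma/2}L^4}{n}=o(n^{-1/2}).$$

Also $\|\hat v\|\ge1/\|d\|\ge c/\sqrt n$. The remaining term in $\hat\theta-\theta$ is, conditionally on $\hat v$, exactly $N(0,\sigma^2(1+1/L)\|\hat v\|^2)$. The claim follows. ♢

*Proof of Theorem 4(ii).* *Convex case.* Treat $(\mu,\theta)$ as an additional component, indexed by 0, with $K_0=\mathbb R^2$. Take $A=\{0\}$. Then $\Theta(A)$ is contained in model (6).

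Finiteness of $B_1$ forces $v\perp\mathbf 1$ and $v^\top d=1$. So $\|v\|\ge1/(2\sqrt n)$ with probability tending to one. Put $\zeta_k=(z_{ik}-1/2)_i$. By (F1) and $p\ge n^2$, with probability tending to one,

$$\sum_k(v^\top\zeta_k)^2\ge p\|v\|^2/24\qquad\text{for all }v.$$

Each term is at most $n\|v\|^2/4$. Hence at least $p/(12n)\ge s$ terms are at least $\|v\|^2/48$.

On $s$ such indices take $f_k(z)=\pm\sigma z/\sqrt n$, with the sign of $v^\top\zeta_k$. For large $n$ this parameter lies in $\mathcal W_A$, so $B_2(v,A)\ge cs/n$. Theorem 1 gives the bound $cs/(nL^2)$.

*Monotone case.* Here the strong components alone give the bound. Let $m'=\lceil n\log^2n/s\rceil$ and $\psi(x)=\sin(2\pi x)\mathbf 1_{[0,1]}(x)$. For $k\le s$ and $0\le j<m'$, define

$$\psi_{kj}=(\psi(m'z_{ik}-j))_i,\qquad G_k=\sum_j\psi_{kj}\psi_{kj}^\top,\qquad G=\sum_{k\le s}G_k.$$

Then $EG_k=I_n/2$ and $\|G_k\|\le n$.

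For each $k$ and large $n$, all $m'$ bins contain at most $2n/m'$ observations, except with probability $n^{-10}$. On that event $\|G_k\|\le2n/m'\le2s/\log^2n$. Replacing $G_k$ by zero off the event leaves its mean at least $I_n/4$. Applying (F1) to these truncated matrices gives $\lambda_{\min}(G)\ge s/8$ with probability tending to one.

Put $c_{kj}=\psi_{kj}^\top G^{-1}d$ and $g_k(z)=\sum_jc_{kj}\psi(m'z-j)$. Then $\sum_{k\le s}g_k(z_{ik})=d_i$ for every $i$.

Given the $z_i$, each $c_{kj}$ is centered Gaussian with standard deviation at most $C\sqrt{n/m'}/s$. With probability tending to one, every $g_k$ therefore has Lipschitz constant at most

$$C\sqrt{nm'\log n}/s\le1/\theta_1,\qquad\text{where }\theta_1=cs^{3/2}/(n\log^{3/2}n).$$

The functions $f_k^\pm(z)=\{z\pm\theta_1g_k(z)\}/2$ are nondecreasing and 1-Lipschitz. The parameters $(\theta,f)=(\theta_1,f^-)$ and $(0,f^+)$ give the same mean vector in (6). Hence the minimax error is at least $\theta_1/2$. ♢
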